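# Streaming Lower Bounds for Discrepancy: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hotspot detection looks for a region that holds many more points than a baseline predicts. Agarwal, McGregor, Phillips, Venkatasubramanian and Zhu proved that a streaming algorithm needs a great deal of memory to approximate the largest such excess. Their proof rests on the communication complexity of multi-party set disjointness.

We prove their theorem from scratch, with no communication lower bound and no information theory. Consider an algorithm that makes $P$ passes over $n$ adversarially ordered points from $\{1,\dots,n\}$ and succeeds with probability at least $3/4$. We show that it needs $\Omega(n/(t^6P))$ bits to estimate the maximum numerical discrepancy within a factor $t\ge 1$, and $\Omega(\min\{n,1/\epsilon\}/P)$ bits to estimate it within an additive $\epsilon$. Both bounds come from one construction, analyzed by an exponential moment, the AM–GM inequality and the triangle inequality.

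**Categories and Subject Descriptors:** F.2 Analysis of Algorithms and Problem Complexity

**General Terms:** Theory

**Keywords:** Discrepancy, Scan Statistics, Data Streams, Lower Bounds

## 1. INTRODUCTION

A scan statistic scores each region by comparing measured data with a baseline, and reports the highest score. Kulldorff's statistic [8], used to locate disease clusters, is the best-known example. When the data are too large to store, one would like to estimate the highest score in a few passes with little memory. The main lower bound of Agarwal *et al.* [1, Theorem 6.3] shows that this is impossible even for *numerical discrepancy*, where the score is the observed fraction of points minus the expected fraction. With $P$ passes, a factor $t$ approximation takes $\Omega(n/(t^6P\log t))$ space and an additive $\epsilon$ approximation takes $\Omega(1/(\epsilon P))$ space. Their construction for the second bound needs $n\ge 3/(8\epsilon)$.

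The proof in [1] is a reduction from set disjointness with $3t^2$ players, and its difficulty lies in the disjointness bound of Chakrabarti, Khot and Sun [3]. Gronemeier [4] and Jayram [6] later sharpened that bound, which removes the factor $\log t$. The simplest proof we know in this line is by Kamath, Price and Woodruff [7], for a variant of disjointness suited to streaming reductions. It avoids Hellinger distance, but uses conditional information cost, a direct sum theorem, and a simulation of arbitrary protocols by protocols of a special form.

The work closest to ours is the two-party lower bound for estimating $L_\infty$ distance by Bar-Yossef, Jayram, Kumar and Sivakumar [2], which followed work of Saks and Sun [11]. Their proof passes from communication to conditional mutual information, splits that information among coordinates, and converts each share to Hellinger distance. It finishes with Cauchy–Schwarz along a staircase of inputs and a "Pythagorean" lemma about four corner inputs.

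We take the staircase distribution and the AM–GM comparison of four corners from [2], and our argument can be read as a shorter proof of their $L_\infty$ bound. Working with $\ell_1$ distance is also familiar from proofs that use entropy [7, 10]. Our observation is that the information theory can be dropped altogether. It suffices to know that a short message cannot predict many random signs. That fact (Lemma 3.1) is a form of the standard finite maximal inequality [9], and a relative of Chang's inequality [5]. We include its proof.

### 1.1 Our Contribution

- We give a complete proof of both parts of the theorem of [1], without the $\log t$ loss (Theorem 5.2). It uses no entropy, Hellinger distance, direct sum theorem, protocol transformation or error amplification. Nothing cited above is assumed.
- We replace the many-player construction by a stream in two parts: the complement of one set of windows, followed by a second set of windows.
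- We recover the corollary of [1] for the linear discrepancy $m_R-b_R$, and extend the relative-error bound to the Kulldorff statistic (Corollary 5.3).

## 2. PRELIMINARIES

The input is a stream of $n$ points, possibly repeated, from the universe of *sites* $U=[n]=\{1,\dots,n\}$. For an interval $R\subseteq U$, let $m_R$ be the fraction of the points that lie in $R$, and let $b_R=|R|/n$. The numerical discrepancy of $R$ is $d(R)=m_R-b_R$.

**PROBLEM 2.1.** *Estimate $D=\max_R d(R)$. An estimate $E$ is a $t$ relative approximation if $D/t\le E\le tD$, and an $\epsilon$ additive approximation if $|E-D|\le\epsilon$.*

As in [1], the hard instances are one-dimensional. Placing $U$ on a horizontal line gives the same lower bounds for axis-parallel rectangles in the plane.

**Streaming model.** An algorithm makes $P$ passes over the stream and keeps a memory state of $S\ge1$ bits. At no cost it may consult $n$, the pass number, its position in the stream, and a random string $\rho$. Its output is a function of $\rho$ and the final state. The success probability is over $\rho$ and is required on every stream.

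**Notation.** For distributions $p,q$ on a finite set, $\|p-q\|=\sum_\tau|p(\tau)-q(\tau)|$.

## 3. A GUESSING LEMMA

In this section we show that a function with few values reveals little about a typical input bit.

**LEMMA 3.1.** *Let $\sigma$ be uniform in $\{-1,1\}^N$, and let $T$ be a function of $\sigma$ with values in a set of size $K$. Let $p_i^+$ and $p_i^-$ be the distributions of $T$ given $\sigma_i=1$ and given $\sigma_i=-1$. Then*
$$\frac1N\sum_{i=1}^N\|p_i^+-p_i^-\|\le\sqrt{\frac{8\ln K}{N}}.$$

PROOF. Write the left side as $2\lambda$. On seeing $T=\tau$, guess that $\sigma_i$ is the sign $v_i(\tau)\in\{-1,1\}$ of $p_i^+(\tau)-p_i^-(\tau)$, breaking ties arbitrarily. Then $\mathbb E[\sigma_iv_i(T)]=\frac12\|p_i^+-p_i^-\|$, so $\mathbb E\langle\sigma,v(T)\rangle=\lambda N$. By convexity of the exponential,
$$e^{\lambda^2N}\le\mathbb E\,e^{\lambda\langle\sigma,v(T)\rangle}\le\sum_\tau\mathbb E\,e^{\lambda\langle\sigma,v(\tau)\rangle}=K(\cosh\lambda)^N\le Ke^{\lambda^2N/2}.$$
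Hence $\lambda^2\le 2\ln K/N$. □

## 4. A SIMPLE FAMILY OF STREAMS

Fix integers $k\ge2$ and $w\ge1$ with $2kw\le n$, and put $N=\lfloor n/(2kw)\rfloor\ge n/(4kw)$. Cut the first $2kwN$ sites into $N$ consecutive *blocks*, each made of $2k$ consecutive *cells* of $w$ sites. For $a\in\{0,\dots,k\}$, the *window* $W_i(a)$ consists of cells $a+1,\dots,a+k$ of block $i$. For $x\in\{0,\dots,k\}^N$, let $W(x)=\bigcup_iW_i(x_i)$.

Given $x,y\in\{0,\dots,k\}^N$, the stream lists $U\setminus W(x)$ and then $W(y)$, each in increasing order. The lengths of the two parts do not depend on $x$ or $y$, and they sum to $n$. Sites in $W(y)\setminus W(x)$ appear twice, sites in $W(x)\setminus W(y)$ do not appear, and all other sites appear once.

The *staircase* is the path
$$z_0,z_1,\dots,z_{2k}\;=\;(0,0),\,(1,0),\,(1,1),\,(2,1),\,\dots,\,(k,k).$$
Call a stream *low* if every pair $(x_i,y_i)$ lies on the staircase. Call it *high* if some pair equals $(0,k)$ or $(k,0)$.

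**LEMMA 4.1.** *A low stream has $D\le w/n$. A high stream has $D\ge kw/n$.*

PROOF. In a low stream, a block with $x_i=y_i$ has every site once. A block with $x_i=y_i+1$ has one doubled cell and, to its right, one empty cell. Thus doubled and empty cells alternate along $U$. An interval that meets $r\ge1$ doubled cells contains the $r-1$ empty cells between them, so its excess is at most $w$ points.

In a high stream, $W_i(x_i)$ and $W_i(y_i)$ are disjoint for some $i$. All $kw$ sites of the interval $W_i(y_i)$ are then doubled. □

## 5. STREAMING LOWER BOUNDS

In this section we show that low and high streams are hard to tell apart. The idea is that the memory states of a correct algorithm must distinguish the two ends of the staircase in every block. They must therefore notice a typical step of it, and Lemma 3.1 limits how well they can do so.

**LEMMA 5.1.** *Suppose a $P$ pass algorithm with $S$ bits of memory accepts each low stream with probability at least $3/4$, and each high stream with probability at most $1/4$. Then*
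$$PS\ge\frac{N}{64k^2}\ge\frac{n}{256k^3w}.$$

PROOF. Let $T$ list the $2P$ memory states reached at the end of each part of each pass. It takes values in a set of size $K=2^{2PS}$, and together with $\rho$ it determines the answer.

Fix $\rho$. We have $T=\tau$ exactly when each state in $\tau$ is the one that the relevant part of the stream produces from the preceding state, starting from the initial state. Each of these conditions involves only $x$ or only $y$. So there are indicator functions $A_\tau,B_\tau$ with
$$\mathbf 1[T=\tau]=A_\tau(x)B_\tau(y).\tag{5.1}$$

*A random low stream.* Choose $J\in[2k]^N$ and $\sigma\in\{-1,1\}^N$ uniformly, independently of each other and of $\rho$. Set
$$(x_i,y_i)=\begin{cases}z_{J_i}&\text{if }\sigma_i=1,\\ z_{J_i-1}&\text{if }\sigma_i=-1.\end{cases}$$
Fix a block $i$. Given $\rho$ and $J$, let $p_z$ be the distribution of $T$, over $\sigma$, when the pair $(x_i,y_i)$ is overwritten by $z\in\{0,\dots,k\}^2$. Note that $p_z$ does not depend on $J_i$. Below, $\mathbb E$ averages over $\rho$ and $J$.

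*The ends of the staircase are far apart.* A step of the staircase changes one coordinate. So, given $J$, each sign affects only $x$ or only $y$, and $x$ and $y$ are independent. By (5.1), $p_{(a,b)}(\tau)$ has the form $f_\tau(a)g_\tau(b)$. At every $\tau$ we therefore have $p_{(0,k)}p_{(k,0)}=p_{(0,0)}p_{(k,k)}$, and AM–GM gives
$$p_{(0,k)}+p_{(k,0)}\;\ge\;2\min\{p_{(0,0)},p_{(k,k)}\}\;=\;p_{(0,0)}+p_{(k,k)}-|p_{(0,0)}-p_{(k,k)}|.$$
Sum this over the accepting $\tau$ and take expectations. Overwriting by $(0,k)$ or $(k,0)$ always gives a high stream, and overwriting by $(0,0)$ or $(k,k)$ always gives a low one. Hence $\frac14+\frac14\ge\frac34+\frac34-\mathbb E\|p_{(0,0)}-p_{(k,k)}\|$, that is,
$$\mathbb E\|p_{z_0}-p_{z_{2k}}\|\ge1.\tag{5.2}$$

*A typical step is short.* Given $\rho$ and $J$, the distributions of $T$ conditioned on $\sigma_i=1$ and on $\sigma_i=-1$ are $p_i^+=p_{z_{J_i}}$ and $p_i^-=p_{z_{J_i-1}}$. Since $J_i$ is uniform and independent of the family $(p_z)$, the triangle inequality and (5.2) give
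$$1\le\sum_{j=1}^{2k}\mathbb E\|p_{z_j}-p_{z_{j-1}}\|=2k\,\mathbb E\|p_i^+-p_i^-\|.$$
This holds for every $i$. Average over $i$, and apply Lemma 3.1 for each fixed $\rho$ and $J$. As $\ln K\le2PS$, we obtain $1\le2k\sqrt{16PS/N}$. □

**THEOREM 5.2.** *Let $t\ge1$ and $\epsilon>0$. Consider a $P$ pass algorithm with $S\ge1$ bits of memory that estimates the maximum numerical discrepancy of $n$ points from $[n]$.*

1. *If it returns a $t$ relative approximation with probability at least $3/4$, then $S\ge n/(2048\,t^6P)$.*
2. *If it returns an $\epsilon$ additive approximation with probability at least $3/4$, then $S\ge\min\{n,1/\epsilon\}/(6144\,P)$.*

PROOF. In each case we choose $k$ and $w$ and show that $PS\ge n/(256k^3w)$. This is trivial when $n<2kw$. Otherwise it follows from Lemma 5.1, once we give a threshold that separates correct estimates on low streams from those on high streams. Lemma 4.1 supplies the thresholds.

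1. Take $w=1$ and $k=\lfloor t^2\rfloor+1\le2t^2$. A correct estimate is at most $t/n$ on a low stream, and at least $k/(tn)>t/n$ on a high one.
2. Take $k=2$ and $w=\lfloor2\epsilon n\rfloor+1\le3\max\{1,\epsilon n\}$. A correct estimate is at most $w/n+\epsilon$ on a low stream, and at least $2w/n-\epsilon>w/n+\epsilon$ on a high one.

Substituting the upper bounds on $k$ and $w$ gives the two claims. □

The second bound is $\Omega(1/(\epsilon P))$ throughout the range $n\ge3/(8\epsilon)$ covered by [1]. The minimum with $n$ cannot be dropped, since the whole histogram of the stream fits in $2n$ bits.

### 5.1 Other Discrepancy Functions

The same streams handle two other scores. The Kulldorff statistic of a range is
$$d_{\mathrm K}(R)=m_R\ln\frac{m_R}{b_R}+(1-m_R)\ln\frac{1-m_R}{1-b_R}$$
when $m_R>b_R$, and $0$ otherwise.

**COROLLARY 5.3.** *Consider $P$ pass algorithms that read $n$ measured points and $n$ baseline points and succeed with probability at least $3/4$. Let $b_R$ be the fraction of baseline points in $R$. Both bounds of Theorem 5.2 hold for the maximum of the linear discrepancy $m_R-b_R$. A $t$ relative approximation to $\max_Rd_{\mathrm K}(R)$ requires $\Omega(n/(t^6P))$ bits.*

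PROOF. Begin the stream with one baseline point at each site. This prefix is fixed, so an algorithm in our model can simulate it with no extra memory. Now $b_R=|R|/n$, and the first claim follows.

For the second claim take $w=1$. In a low stream, an interval with $m_R>b_R$ has $m_R-b_R=1/n$ and $1\le|R|\le n-1$. From $\ln u\le u-1$ we get
$$d_{\mathrm K}(R)\le\frac{(m_R-b_R)^2}{b_R(1-b_R)}=\frac1{|R|(n-|R|)}\le\frac2n.$$
In a high stream, the doubled window has $m_R=2b_R=2k/n$. Applying $u\ln(u/v)\ge u-v$ to the second term gives $d_{\mathrm K}(R)\ge(2\ln2-1)k/n>k/(3n)$. With $k=\lfloor6t^2\rfloor+1$, the threshold $2t/n$ separates correct estimates in the two cases, and we conclude as in Theorem 5.2. □
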